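# The Price of Tractable Diagnosis: A Computational Threshold for Noisy-AND Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a polynomial-time algorithm can diagnose faults as accurately as the *most-likely explanation (MPE)*. The setting is a two-layer noisy-AND network with common prior, link and leak probabilities, and with evidence generated by the network itself. Each probe visits at most $r$ nodes, each node also has $k\ge0$ direct probes, and the probe set is otherwise arbitrary. Let $Z$ be the Bhattacharyya overlap between the two states of a node, as seen through its prior and direct probes. When path probes are repeated at least logarithmically often, there is an exact threshold at $(r-1)Z=1$. Below it, a local sampler attains optimal accuracy in polynomial time, up to any inverse-polynomial excess error. Above it, no polynomial-time algorithm matches the node-by-node accuracy of MPE on all networks, assuming that the closest vector problem is hard to approximate within polynomial factors. Without repetition, the threshold moves by at most a factor independent of $r$. Under the same assumption, this determines up to an additive constant how many direct probes per node make every network tractable. No bound on node degrees or induced width is needed.

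## Introduction

Diagnosis by probing has two costs: the probes that are sent, and the computation that interprets them. Rish, Brodie, and Ma (2002) modeled the problem by a noisy-AND Bayesian network and studied both. In experiments on networks with one direct probe per node, they found that very simple local algorithms were nearly as good as exact MPE inference when the noise was low. They explained this for the greedy algorithm under the condition $(1-q)^{n+m}>q$, where $q$ is the link noise, $n$ the number of nodes and $m$ the number of path probes. That condition forces the noise to vanish as the network grows.

This leaves the central question open. Is there a noise level, independent of the network, below which efficiency costs no accuracy? If so, where is it, and how many extra probes does it take to get below it?

Worst-case complexity gives no guidance here, because it is driven by evidence that may almost never occur. Bounds on node degrees do not help either. A faulty node on $d$ probes has no effect on any of them with probability $q^d$, so asymptotically error-free diagnosis requires unbounded degrees. A useful answer has to cover all probe sets, on the evidence that they actually produce.

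We give such an answer for networks with common prior, link and leak probabilities. We (1) show that the posterior can be sampled in polynomial time up to an explicit threshold when path probes are repeated; (2) extend this to all probe sets, losing a factor that does not depend on the probe length; (3) prove, under a worst-case lattice assumption, that an accuracy gap opens immediately above the threshold; and (4) deduce the number of direct probes needed for tractability.

The threshold has a simple meaning. If two explanations predict the same probe statistics, a disagreement at one node of a probe must be cancelled at one of its other $r-1$ nodes. Each further disagreement costs a factor $Z$. Chains of disagreements therefore die out when $(r-1)Z<1$. When $(r-1)Z>1$ they survive, and they can serve as the wires of a computation.

The next section defines the model and states the results. We then reduce sampling to the existence of short local swaps, and construct such swaps for repeated and for arbitrary probes. The lower bound follows. Related work and limitations are discussed at the end.

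## Background and problem formulation

Fix rational constants $0<p\le 1/2$, $0<q<1$ and $0\le l<1$, and integers $r\ge2$ and $k\ge0$. Each of $n$ nodes is faulty independently with probability $p$. Let $F$ be the set of faulty nodes. A probe $a$ with parent set $A_a$ succeeds with probability

$$s_a(F)=(1-l)\,q^{|F\cap A_a|},\tag{1}$$

independently of the other probes given $F$. A *network* has $k$ *direct probes* per node, each with that node as its only parent, and any collection of *path probes* with $|A_a|\le r$. A path probe is *repeated* $M$ times if $M$ probes have its parent set. We write $N$ for the size of the network, $e$ for the evidence (all probe outcomes), and $\pi$ for the posterior of $F$ given $e$.

Let $\mu_f(y)$ be the probability that a node is faulty and its direct probes have outcomes $y$. Define $\mu_o(y)$ likewise for a node that is OK. The *overlap* is

$$Z=\sum_y\sqrt{\mu_f(y)\mu_o(y)}=\sqrt{p(1-p)}\;\beta^k,\qquad \beta=(1-l)\sqrt q+\sqrt{l\,(1-(1-l)q)}\in(0,1).\tag{2}$$

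A *$\delta$-sampler* is an algorithm that, given the network and $e$, outputs a random set whose law is within total variation distance $\delta$ of $\pi$, on average over $e$ drawn from the network. All error probabilities below are also averaged over $e$.

Our lower bound uses the gap version of the closest vector problem. An instance consists of a nonsingular integer $d\times d$ matrix $\mathbf B$, an integer vector $\mathbf b$ and an integer radius $R\ge1$, of total bit length $L$. Let $\mathrm{dist}=\min_{\mathbf x\in\mathbb Z^d}\|\mathbf B\mathbf x-\mathbf b\|_2$.

**Assumption CVP.** *For every constant $c$, no randomized polynomial-time algorithm distinguishes all instances with $\mathrm{dist}\le R$ from all instances with $\mathrm{dist}>L^cR$.*

This is a worst-case assumption. It is implied by the hardness of the decision version of learning with errors (Regev 2009) for all polynomial modulus-to-noise ratios.

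**Theorem 1 (exact threshold).**

*(a) If $(r-1)Z<1$, there are a constant $C$ and a $\delta$-sampler, running in time polynomial in $N/\delta$, for all networks whose path probes are each repeated at least $C\log(N/\delta)$ times.*

*(b) If $(r-1)Z>1$ and Assumption CVP holds, there is a constant $\varepsilon_0>0$ with the following property. No randomized polynomial-time algorithm has, at every node of every network, an error probability at most $\varepsilon_0$ above that of the MPE diagnosis. This holds already for networks whose path probes are each repeated $n^2$ times.*

**Theorem 2 (all probe sets).** *If*

$$rZ\le pq\,(1-q)^2/2304,\tag{3}$$

*there is a $\delta$-sampler for all networks, running in time polynomial in $N/\delta$. If $k=0$ or $l=0$, the factor $pq$ in (3) can be omitted.*

The degrees of the polynomials depend on the fixed parameters. Sampling is enough to match the accuracy of MPE.

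**Corollary 3.** *Under the hypotheses of Theorem 1(a), with a larger $C$, or of Theorem 2, each of the following can be computed in time polynomial in $N/\delta$:*

- *a diagnosis of the whole network whose error probability exceeds that of MPE by at most $\delta$;*
- *a diagnosis of each node whose error probability exceeds the Bayes-optimal one by at most $\delta$.*

**Proof.** Draw $J$ samples from a $(\delta/2J)$-sampler. Replacing them by exact samples changes any error probability by at most $\delta/2$. For the first claim, return the sample of largest joint probability. If the MPE has posterior probability $x$, the loss is at most $x(1-x)^J\le1/J$. For the second claim, take the majority at each node, which loses $O(J^{-1/2})$. Choose $J$ of order $\delta^{-2}$. ∎

Substituting (2) into Theorems 1(b) and 2 gives the trade-off between probing and computation.

**Corollary 4.** *Under Assumption CVP, the least number of direct probes per node for which all networks of probe length at most $r$ have a polynomial-time $\delta$-sampler is*

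$$k^*=\frac{\ln r}{\ln(1/\beta)}+O(1),$$

*where the $O(1)$ term depends only on $p,q,l$.*

The experiments of Rish, Brodie, and Ma use $p=1/2$, $l=0$ and $k=1$, so that $Z=\sqrt q/2$. For these parameters and $r\ge4$, the critical noise is exactly $q=4/(r-1)^2$ with repeated probes, and of order $r^{-2}$ for arbitrary probe sets.

## From local swaps to posterior sampling

This section applies to any model with independent binary nodes, direct evidence about each node, and $m$ further observations that are independent given $F$ and take at most $r+1$ values each.

A *swap scheme* has a set of *records* $h$, each naming a node set $K(h)$, and an involution $h\mapsto\bar h$ with $K(\bar h)=K(h)$. It has two parts.

- The *exploration* is used only in the analysis. It receives $e$, two sets $F,G$ of positive posterior probability, and a root $i\in F\triangle G$. It returns a random record with $i\in K(h)\subseteq F\triangle G$. Write $\Pr_i(h\mid F,G)$ for its law, taken to be zero on all other inputs.
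- The *proposal* is a distribution $Q$ on records, with $Q(\bar h)=Q(h)$, that can be sampled in polynomial time. It may abort, so its total mass is at most one.

Write $\tilde F=F\triangle K(h)$ and $\tilde G=G\triangle K(h)$. For each $i$, consider the following experiment. Draw $e$ from the model and $F$ from $\pi$. Draw $G$ from $\pi$ conditioned on agreeing with $F$ at nodes $1,\dots,i-1$. If $i\in F\triangle G$, explore from $i$. Let $\nu_i(e,F,h)$ be the probability of seeing $e$, $F$ and $h$, and let $\nu_i(h)$ be its marginal.

The scheme has *exponent* $\theta\in(0,1]$ if there are *loads* $\Lambda(h)=\Lambda(\bar h)$ such that:

- **(S1)** $\pi(F)\pi(G)\Pr_i(h\mid F,G)=\pi(\tilde F)\pi(\tilde G)\Pr_i(\bar h\mid\tilde F,\tilde G)$;
- **(S2)** $\Pr_i(h\mid F,G)\le\Lambda(h)Q(h)$;
- **(S3)** $\sum_h\nu_i(h)\Lambda(h)^\theta\le4n^2$ for every $i$.

In the experiment, $K(h)$ avoids the nodes $1,\dots,i-1$. So (S1) alone implies

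$$\nu_i(e,F,h)=\nu_i(e,\tilde F,\bar h).\tag{4}$$

**Lemma 5.** *Suppose that for every $j\le m$, the model consisting of the direct evidence and the first $j$ observations has a swap scheme with exponent $\theta$. Then there is a $\delta$-sampler running in time $(N/\delta)^{O(1/\theta)}$.*

**Proof.** We first treat one such model. Consider the lazy Metropolis chain $\mathcal M$ on the support of $\pi$. With probability $1/2$ it stays put. Otherwise it draws $h$ from $Q$ and moves from $F$ to $\tilde F$ with probability $\min\{1,\pi(\tilde F)/\pi(F)\}$. It is reversible, its eigenvalues lie in $[0,1]$, and its Dirichlet form is

$$\mathcal E(f)=\tfrac14\sum_{F,h}Q(h)\min\{\pi(F),\pi(\tilde F)\}\,(f(F)-f(\tilde F))^2 .$$

*A path between independent samples.* Draw $F_0$ from $\pi$. For $i=1,\dots,n$, draw a fresh $G_i$ from $\pi$ conditioned on agreeing with $F_{i-1}$ at nodes $1,\dots,i-1$. If the two sets also agree at $i$, put $F_i=F_{i-1}$. Otherwise explore from $i$ and put $F_i=F_{i-1}\triangle K(h)$.

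By (4) and induction, every $F_i$ has law $\pi$. Later steps never change node $i$, so its state in $F_n$ is its state in $G_i$. Given the whole past, that state has the posterior law conditioned on the states of $1,\dots,i-1$ in $F_n$. Hence $F_n$ is independent of $F_0$.

Fix $H$, and let $\chi(e)$ be the probability that some record along the path has load above $H$. By (S3), $\mathbb E\chi\le4n^3H^{-\theta}$. By (S2) and (4), for a record of load at most $H$,

$$\nu_i(F,h\mid e)\le H\,Q(h)\min\{\pi(F),\pi(\tilde F)\}.$$

Let $f$ take values in $[0,1]$. Applying Cauchy–Schwarz to the $n$ steps of the path gives

$$\mathrm{Var}_\pi f=\tfrac12\mathbb E\,(f(F_0)-f(F_n))^2\le2n^2H\,\mathcal E(f)+\chi(e).$$

If $0\le\phi\le1$, then $0\le\mathcal M^\tau\phi\le1$, and $\mathcal E(\mathcal M^\tau\phi)\le\max_{x\in[0,1]}x^{2\tau}(1-x)\le1/(2\tau)$. Therefore

$$\|\mathcal M^\tau\phi-\pi(\phi)\|_{L^1(\pi)}\le\epsilon(e):=\sqrt{n^2H/\tau+\chi(e)},\qquad \mathbb E\epsilon\le\sqrt{n^2H/\tau+4n^3H^{-\theta}}.\tag{5}$$

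*Adding the observations one at a time.* Let $\pi_j$ be the posterior given the direct evidence and the observations $t_1,\dots,t_j$. The product distribution $\pi_0$ can be sampled directly. To pass from $\pi_{j-1}$ to $\pi_j$, perform up to $J$ rounds. In each round, accept the current set with probability $P(t_j\mid F)$. On rejection, run $\tau$ steps of the chain for $\pi_{j-1}$. If all rounds reject, stop with an arbitrary output.

Suppose a round starts from $\pi_{j-1}$. Acceptance produces exactly $\pi_j$, and has probability $\alpha=P(t_j\mid\text{earlier evidence})$. The rejected mass has density $1-P(t_j\mid F)\in[0,1]$ with respect to $\pi_{j-1}$. By (5), after $\tau$ steps it is within $\epsilon$ of the same mass of fresh samples. The stage therefore adds at most $J\epsilon+(1-\alpha)^J$ to the total variation error.

Each possible value of $t_j$ contributes $\alpha(1-\alpha)^J\le1/J$ to the expectation of the second term. So the expected total error is at most $m(J\,\mathbb E\epsilon+(r+1)/J)$. Take $J=\lceil2m(r+1)/\delta\rceil$, and choose $H$ and $\tau$ in (5) so that $\mathbb E\epsilon\le\delta/(2mJ)$. ∎

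## Diagnosis below the threshold

Repeating a probe reveals how many faults it contains. We therefore first consider *counting probes*, which report $|F\cap A_a|$ exactly.

**Lemma 6.** *If all path probes are counting probes and $Z(r-1)^{1+\theta}\le1$ with $0<\theta\le1$, there is a swap scheme with exponent $\theta$.*

**Proof.** Give the nodes of $F\setminus G$ the sign $+1$ and those of $G\setminus F$ the sign $-1$. Both sets fit the evidence, so the signs on each probe sum to zero.

Start with $K=\{i\}$. The *charge* $c_a$ of probe $a$ is the sum of the signs in $K\cap A_a$. While some charge is nonzero, take the first probe with $c_a\ne0$. Add to $K$ a uniformly random node of $A_a\setminus K$ whose sign is opposite to that of $c_a$. The record lists the nodes in order, with their signs. The record $\bar h$ reverses all signs, and $|h|=|K(h)|-1$.

At the end all charges vanish, so $\tilde F$ and $\tilde G$ have the same counts as $F$ and $G$. The prior and the direct evidence factor over nodes, so $\pi(\tilde F)\pi(\tilde G)=\pi(F)\pi(G)$. If $A_a\setminus K$ contains $u$ nodes of $F\triangle G$ at some step, exactly $(u+|c_a|)/2$ of them are eligible. Swapping the final set $K(h)$ preserves $u$ and $|c_a|$ at every step, and keeps the chosen node eligible. This proves (S1).

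The proposal picks the root and its sign uniformly. It then follows the same rule, except that it picks a uniformly random node of $A_a\setminus K$ and assigns it the required sign. It aborts if there is no such node. A charged probe already meets $K$, so there are at most $r-1$ choices. Thus (S2) holds with $\Lambda(h)=2n(r-1)^{|h|}\ge1/Q(h)$.

By (4), $\nu_i(e,F,h)$ is at most both $P(F,e)$ and $P(\tilde F,e)$, and hence at most their geometric mean. Sum this over $e$ and over all $F$ that agree with the signs in $h$. The counts contribute at most $1$, each node outside $K(h)$ contributes $1$, and each node in $K(h)$ contributes $Z$. So $\nu_i(h)\le Z^{|h|}$, and

$$\sum_h\nu_i(h)\Lambda(h)^\theta\le(2n)^{1+\theta}\sum_hQ(h)\,[Z(r-1)^{1+\theta}]^{|h|}\le4n^2.\qquad∎$$

**Proof of Theorem 1(a).** Since $(r-1)Z<1$, Lemma 6 applies with some constant $\theta$, to the network and to each of its subnetworks. Lemma 5 gives a $(\delta/2)$-sampler for the posterior given the direct evidence and the counts.

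The $r+1$ possible success probabilities in (1) are distinct constants. By Hoeffding's inequality, $C\log(N/\delta)$ repetitions determine all counts with probability at least $1-\delta/2$. Run the sampler on the estimated counts. Given the true counts, the repeated outcomes carry no further information about $F$. So $\pi$ is a mixture of the posteriors given the counts, and convexity of total variation distance bounds the expected error by $\delta$. ∎

## The effect of unreliable probes

Without repetition, two plausible explanations need not have equal counts. Moreover, a node may lie on a huge number of probes, each nearly uninformative because other faults mask it. The exploration must ignore almost all such probes while keeping the exact symmetry (S1).

We measure states against a *nominal* state of each node. In this section $F$ and $G$ denote sets of nodes that deviate from their nominal states. Then

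$$s_a(F)=s_a(\emptyset)\prod_{j\in F\cap A_a}q_j,$$

where $q_j=q$ if $j$ is nominally OK, and $q_j=1/q$ if it is nominally faulty. Nodes are independent but may have different laws. Let $p_j$ be the probability that $j$ deviates, and let $Z_j$ be its overlap, defined by the sum in (2). Put

$$z=\max_j\max\{p_j,Z_j\},\qquad g=\max\{1,\max_jq_j\},\qquad\gamma=(1-q)^2/8,\qquad B=72gr/\gamma .$$

Two distinct values $u,u'$ of $s_a$ differ by a factor of at least $1/q$. Consequently

$$\sqrt{uu'}+\sqrt{(1-u)(1-u')}\le1-\tfrac12(\sqrt u-\sqrt{u'})^2\le1-\gamma\max\{u,u'\}.\tag{6}$$

**Lemma 7.** *If $zB^{1+\theta}\le1$ with $0<\theta\le1$, there is a swap scheme with exponent $\theta$.*

**Proof.** *The exploration.* Maintain a revealed set $R\subseteq F\cup G$, initially $\{i\}$. Let $S=F\cap R$ and $S'=G\cap R$. While some unvisited path probe has $s_a(S)\ne s_a(S')$, visit the first one and compute

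$$w_a=\max\{s_a(S),s_a(S')\},\qquad V=(A_a\cap(F\cup G))\setminus R,\qquad w_a^+=\min\{1,g^{|V|}w_a\}.$$

Both $s_a(F)$ and $s_a(G)$ are at most $w_a^+$. Let $\Phi_a=P(t_a\mid F)P(t_a\mid G)$, where $t_a$ is the outcome of the probe, and define

$$\Psi_a=\begin{cases}\Phi_a&\text{if }V=\emptyset,\\(1-w_a^+)\,\Phi_a&\text{if }V\ne\emptyset\text{ and }a\text{ succeeded},\\(1-w_a^+)^3&\text{if }V\neq\emptyset\text{ and }a\text{ failed}.\end{cases}$$

*Skip* the probe with probability $\Psi_a/\Phi_a$. Otherwise *open* it, which adds $V$ to $R$. For a failed probe, $(1-w_a^+)^2\le\Phi_a\le1$. So whenever $V\neq\emptyset$,

$$\Pr(\text{skip})\le1-w_a,\qquad\Pr(\text{open})\le1-(1-w_a^+)^3\le3g^{|V|}w_a.\tag{7}$$

The record lists the root, the opened probes and the nodes they reveal. Each revealed node is labeled "$F$ only", "$G$ only" or "both". At termination put $K(h)=S\triangle S'$ and $|h|=|R|-1$. The record $\bar h$ exchanges the roles of $F$ and $G$. A record determines all the visits and all the numbers $w_a$.

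*Symmetry.* The swap preserves $F\cup G$ and exchanges $S$ with $S'$ at every step. So it preserves the order of the visits and all of $V$, $w_a$ and $w_a^+$.

Up to normalization, the left side of (S1) is a product of factors for nodes and for probes. The factor of a probe is $\Phi_a$ if it is unvisited, $\Psi_a$ if it is skipped, and $\Phi_a-\Psi_a$ if it is opened. Each factor is invariant under the swap:

- The node factors, and $\Phi_a$ for a successful probe, are products over nodes of terms symmetric in $F$ and $G$.
- If $a$ is opened, or is visited with $V=\emptyset$, then all of $A_a\cap(F\cup G)$ is revealed. The swap exchanges $s_a(F)$ with $s_a(G)$, which preserves $\Phi_a$.
- If $a$ failed and is skipped with $V\neq\emptyset$, its factor is $(1-w_a^+)^3$.
- If $a$ is unvisited, then $s_a(S)=s_a(S')$ at termination. Hence $s_a(\tilde F)=s_a(F)$ and $s_a(\tilde G)=s_a(G)$.

This proves (S1).

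*The proposal.* Pick the root and its label ("$F$ only" or "$G$ only") uniformly, and follow the same visiting rule. At a visited probe, make an attempt with probability $\gamma w_a/2$. In an attempt, each node of $A_a\setminus R$ independently receives each of the three labels with probability $1/(6r)$, and otherwise no label. The probe counts as opened if some node is labeled, and as skipped otherwise. Define

$$\omega(h)=\prod_{a\text{ opened}}w_a,\qquad\sigma(h)=\prod_{a\text{ skipped}}(1-\gamma w_a/2).$$

At most $|h|$ probes are opened, and $(1-1/(2r))^r\ge1/2$. Therefore

$$Q(h)\ge\frac{\omega(h)\sigma(h)}{2n}\Big(\frac{\gamma}{24r}\Big)^{|h|}.\tag{8}$$

By (7), $\Pr_i(h\mid F,G)\le(3g)^{|h|}\omega(h)$. So (S2) holds with $\Lambda(h)=2nB^{|h|}/\sigma(h)$.

*The moment bound.* Fix $h$, with final revealed set $R$, and fix $F$ consistent with its labels. Call a skipped probe *exposed* if it contains a node of $F\cup R$ that was unrevealed at the time of the visit. An exposed probe had $V\ne\emptyset$. Since $F\cup R=\tilde F\cup R$, the same probes are exposed for $(\tilde F,\bar h)$. By (4) and (7),

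$$\nu_i(e,F,h)\le\sqrt{P(F,e)P(\tilde F,e)}\;(3g)^{|h|}\omega(h)\prod_{a\text{ exposed}}(1-w_a).$$

Sum over the outcomes of the path probes. For a skipped probe that is not exposed, $s_a(F)$ and $s_a(\tilde F)$ are the two distinct values compared at its visit. By (6), it contributes at most $1-\gamma w_a$. Every other probe contributes at most $1$. Together with the exposed probes, this gives a factor at most

$$\prod_{a\text{ skipped}}(1-\gamma w_a)\le\sigma(h)^2,$$

whatever $F$ is. Now sum over the direct evidence and over $F\setminus R$. A node outside $R$ contributes $1$, a node of $K(h)$ contributes $Z_j$, and a node labeled "both" contributes $p_j$. Hence

$$\nu_i(h)\le(3gz)^{|h|}\omega(h)\sigma(h)^2 .$$

Using (8) and $\sigma^{2-\theta}\le\sigma$, we obtain

$$\nu_i(h)\Lambda(h)^\theta\le(2n)^{1+\theta}Q(h)\,(zB^{1+\theta})^{|h|}.$$

Summing over $h$ proves (S3). ∎

**Proof of Theorem 2.** With $\theta=1/\log_2B$, the hypothesis of Lemma 7 becomes $zB\le1/2$. It is inherited by subnetworks, so by Lemma 5 it suffices to verify it.

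In general, let the nominal state of a node be its more probable state given its direct probes. Condition on the vector of nominal states. The nodes remain independent, and the posterior given $e$ is unchanged. Before conditioning, a node deviates with probability $\sum_y\min\{\mu_f(y),\mu_o(y)\}\le Z$. By (3), $Z\le p/2$, so each nominal state has probability at least $p/2$. After conditioning we therefore have $z\le2Z/p$ and $g\le1/q$. Now (3) gives $zB\le1/2$.

If $k=0$ or $l=0$, a node that fails a direct probe is certainly faulty. Remove such nodes, absorbing their factors into $s_a(\emptyset)$, and declare all others nominally OK. Then $g=1$, and $p_j\le Z_j=Z/(pq^k+1-p)\le2Z$. So $zB\le1/2$ follows from (3) without the factor $pq$. ∎

## Diagnosis complexity above the threshold

Assume now that $(r-1)Z>1$. Since $Z\le1/2$, we have $r\ge4$. We turn a lattice instance into a random network with a distinguished node. If the target is far from the lattice, MPE diagnoses that node almost without error. If the target is close, no method can.

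**Lemma 8.** *From a lattice instance one can compute in polynomial time a system of at most $S=L^{O(1)}$ equations in at most $S$ variables $u_0,u_1,\dots$. Each equation sets one (left) variable equal to a sum of at most two other (right) variables. Each variable occurs in at most three equations, and $u_0$ occurs in exactly one. Moreover:*

*(i) if $\mathrm{dist}\le R$, there is a $0/1$ solution with $u_0=1$;*

*(ii) if there is an integer solution with $u_0=\pm1$ and all $|u_v|\le U$, then $\mathrm{dist}\le4\sqrt d\,UR$.*

**Proof.** Start from $\mathbf B\mathbf x-u_0\mathbf b=\mathbf w$. Write each coordinate of $\mathbf x$ and $\mathbf w$ as a difference of two binary numbers whose digits are variables. For $\mathbf w$, use only the places $2^i\le R$. For $\mathbf x$, polynomially many places suffice by Cramer's rule. This system satisfies (i) and (ii).

In each row, move negative terms to the other side and expand the coefficients in binary. Each side becomes a sum of polynomially many terms $2^iu$. For $i=0,1,\dots$, while a side has two terms $2^iu$ and $2^iu'$, introduce new variables and the equations

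$$u=a+c,\qquad u'=a'+c,\qquad s=a+a',$$

and replace the two terms by $2^is+2^{i+1}c$. This preserves the value of the side in every solution. A $0/1$ assignment extends to the new variables by taking $c=uu'$. The number of terms never changes, and each occupied place retains one term, so the process ends after polynomially many steps. Then equate the two sides place by place, treating a missing term as an empty sum.

Finally, give each occurrence of a variable its own copy, and link the copies in a chain of equalities. Append one more copy to the chain of $u_0$, and rename it $u_0$. ∎

**The network.** We may assume $S\ge L$. Let $U$ and $W$ be powers of $S$, to be fixed below. Create $U$ *gate nodes* for each variable other than $u_0$, and a single gate node $v_0$ for $u_0$.

For each equation, build a bipartite multigraph with $W$ *interior* vertices and $2U$ *ports* on each side. Its edges form $r$ independent uniformly random perfect matchings. The matching of color $1$ covers all vertices. Those of colors $2,\dots,r$ cover only the interior vertices. Attach the gate nodes of the left variable to distinct left ports, and those of the right variables to distinct right ports.

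Every edge is a node of the network. Every vertex is a path probe, whose parents are its incident edges and its attached gate node, if any. These probes have at most $r$ parents. Repeat each of them $n^2$ times, and give every node $k$ direct probes.

**Lemma 9.** *If $\mathrm{dist}>4\sqrt d\,UR$, then for every choice of the matchings, the MPE diagnosis is correct at $v_0$ with probability $1-o(1)$.*

**Proof.** Let $\beta_*<1$ be the largest Bhattacharyya coefficient between two distinct outcome laws in (1). The probability that the MPE differs from $F$ in the fault count of some probe is at most

$$\sum_{F,G}\sqrt{P(F)P(G)}\;\beta_*^{n^2}\le2^n\beta_*^{n^2}=o(1).$$

Suppose that $F$ and $G$ have equal counts. Let $u_v$ be the number of gate nodes of variable $v$ in $F$, minus the number in $G$. In each multigraph, subtract the sum of the right counts from the sum of the left counts. The edges cancel, which shows that $u$ solves the corresponding equation. Since $|u_v|\le U$, Lemma 8(ii) gives $u_0=0$. ∎

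**Lemma 10.** *The powers $U$ and $W$ can be chosen so that, for a constant $\varepsilon_1>0$ and all large $S$, the following holds. If $\mathrm{dist}\le R$, every diagnosis rule errs at $v_0$ with probability at least $\varepsilon_1$, on average over the matchings.*

**Proof.** Throughout, $C$ denotes constants depending only on $p,q,l,k,r$.

*Two explanations of the same evidence.* Fix the solution from Lemma 8(i), and call its nonzero variables *active*. Each equation has either no active variable or exactly one on each side. Draw a *pattern* $\xi$ as follows.

For each active variable, pick one of its gate nodes uniformly. For each equation with active variables, pick a path of odd length $D=2S+1$ between the ports of the two chosen gate nodes. Its other vertices are uniformly random distinct interior vertices, on alternating sides. Its edge colors are uniformly random, subject to consecutive colors being different and the first and last being $1$.

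Draw the matchings conditioned on containing these paths. In $F$, make the chosen gate nodes faulty, and make the edges along each path alternately OK and faulty, starting and ending with OK. Obtain $G$ by reversing the state of every node of $\xi$. Give these nodes independent direct outcomes with law $\rho(y)=\sqrt{\mu_f(y)\mu_o(y)}/Z$. All other nodes get their states and direct outcomes from the model, identically in $F$ and $G$.

The sets $F$ and $G$ have equal counts at every probe, so they can be given identical evidence. They differ at $v_0$. Hence any rule errs with probability at least $1/2$ under one of the two resulting laws $P_F$ and $P_G$.

Let $P_0$ be the true law of the matchings, states and evidence. We show that $\mathcal L=dP_F/dP_0$ is at most a constant $C$ with $P_F$-probability at least $0.9$. The same proof applies to $P_G$. The error under $P_0$ is then at least $0.4/C$, as required.

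*The likelihood ratio.* For a node $j$ of $\xi$, let $\omega_j$ be $\rho(y_j)$ divided by $\mu_f(y_j)$ or $\mu_o(y_j)$, according to its state in $F$. These numbers are bounded by a constant.

The ratio $\mathcal L$ is an average over an independent pattern $\xi'$. The term for $\xi'$ vanishes unless its paths are present and its nodes have the prescribed states. In that case it equals $1/P_0(\xi'\text{ present})$ times the product of the analogous ratios over the nodes of $\xi'$.

Condition on $\xi$ and on its direct outcomes $\mathbf y$. A node of $\xi'\setminus\xi$ then contributes a factor of mean one, and a shared node contributes $0$ or $\omega_j$. Thus

$$\mathbb E[\mathcal L\mid\xi,\mathbf y]\le\mathbb E_{\xi'}\Big[\frac{P_0(\xi'\text{ present}\mid\xi\text{ present})}{P_0(\xi'\text{ present})}\prod_{j\in\xi\cap\xi'}\omega_j\Big].\tag{9}$$

Given the gate nodes of $\xi'$, the right side factors over the equations, apart from the terms $\omega_j$ of shared gate nodes.

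*One equation.* Let $\eta$ denote any quantity of order $D(U+D)/W$. If the two paths share $s$ edges, the probability ratio in (9) is at most

$$(W+2U)^D\,(W-2D)^{-(D-s)}\le(1+\eta)W^s .$$

The shared edges form vertex-disjoint maximal segments $I$ of the path of $\xi$. Each is also a subpath of the path of $\xi'$. A segment with $|I|$ edges has $|I|+1$ vertices, of which $o(I)\in\{0,1,2\}$ are ports. If $o(I)=0$, it can be placed along $\xi'$ in at most $2D$ ways. Otherwise its place is forced, and $\xi'$ must use the same port or ports.

Fix the placements. The interior vertices match with probability at most $(1+\eta)\prod_IW^{-(|I|+1-o(I))}$.

For the colors, start at color $1$ and repeatedly pick a different color uniformly. Since $D$ is odd, this sequence ends at color $1$ with probability at least $1/r$. Each prescribed color after the first position is matched with conditional probability at most $1/(r-1)$. So the colors match with probability at most $\prod_Ir^2(r-1)^{-|I|}$.

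Put $\lambda(I)=\prod_{j\in I}\omega_j/(r-1)$. Combining these bounds, a segment has weight

$$2Dr^2\lambda(I)/W,\qquad r^2\lambda(I),\qquad\text{or}\qquad r^2W\lambda(I),$$

according as it contains zero, one or two ports. Let $X$ be the sum of $\lambda(I)$ over all segments of the path. Let $X_1$ and $X_2$ be the sums over the segments containing its first and its last vertex. Let $E_1$ and $E_2$ indicate that $\xi'$ shares the respective port. At most one shared segment contains each port, so the equation contributes at most

$$(1+\eta)\Big[(1+r^2E_1X_1)(1+r^2E_2X_2)\,e^{2Dr^2X/W}+r^2W\lambda(\text{whole path})\Big].\tag{10}$$

*Using the threshold.* Let $\Delta(y)=\frac12\ln(\mu_o(y)/\mu_f(y))$, which is bounded on the support of $\rho$. Then $\omega_j=Z^{-1}e^{\pm\Delta(y_j)}$, with signs that alternate along the path. As $\epsilon\to0$, we have $\mathbb E_\rho e^{\epsilon\Delta}\,\mathbb E_\rho e^{-\epsilon\Delta}=1+O(\epsilon^2)$. Because $(r-1)Z>1$, we can fix $\epsilon\in(0,1]$ with

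$$\zeta:=((r-1)Z)^{-\epsilon}\big(\mathbb E_\rho e^{\epsilon\Delta}\,\mathbb E_\rho e^{-\epsilon\Delta}\big)^{1/2}<1 .$$

It follows that $\mathbb E\lambda(I)^\epsilon\le C\zeta^{|I|}$. By subadditivity of $x\mapsto x^\epsilon$, we get $\mathbb EX^\epsilon\le CD$ and $\mathbb EX_1^\epsilon,\ \mathbb EX_2^\epsilon\le C$.

Let $\bar X=S^{\lceil3/\epsilon\rceil}$. By Markov's inequality and a union bound over the at most $S$ paths, the following all hold with probability at least $0.98$ for large $S$:

- every path has $X\le\bar X$;
- every path has $\lambda(\text{whole path})\le\zeta^{D/(2\epsilon)}$;
- the sum $X_1$ or $X_2$ belonging to the end at $v_0$ is at most $C$.

Choose $U=S^2\bar X^3$ and $W=U^3$. On this event, the factors $1+\eta$, the exponentials and the whole-path terms in (10) change the product over all equations by a factor $1+o(1)$.

The remaining factors can be grouped by gate. An active variable other than $u_0$ uses the same gate node in $\xi$ and $\xi'$ with probability $1/U$, independently of the others. It occurs in at most three equations, so its expected factor is at most

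$$1+C(1+r^2\bar X)^3/U=1+O(S^{-2}).$$

The node $v_0$ occurs in one equation and contributes at most a constant. Hence (9) is bounded by a constant on this event. One more application of Markov's inequality bounds $\mathcal L$ by a constant with probability at least $0.9$. ∎

**Proof of Theorem 1(b).** Put $\varepsilon_0=\varepsilon_1/3$, and suppose that an algorithm as in the statement exists. Since $U$ is polynomial in $L$, there is a constant $c$ with $4\sqrt d\,U\le L^c$ for large $L$.

Given a lattice instance, repeatedly draw the network, the faults and the evidence. Run the algorithm, and record whether it errs at $v_0$. If $\mathrm{dist}>L^cR$, its error rate is at most $\varepsilon_1/3+o(1)$ by Lemma 9. If $\mathrm{dist}\le R$, its error rate is at least $\varepsilon_1$ by Lemma 10. A constant number of trials distinguishes the two cases, contradicting Assumption CVP. ∎

## Discussion and conclusions

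For noisy-AND networks with common parameters, the product of probe length and overlap decides whether accuracy must be traded for efficiency. When it is small, local moves reach the accuracy of exact inference on every probe set, whatever its induced width. When $(r-1)Z>1$, under Assumption CVP, every efficient method falls a constant short on some node that MPE diagnoses almost perfectly. Direct probes shrink the overlap geometrically, so $O(n\log r)$ of them remove the computational obstacle from any network.

Exact and approximate inference are NP-hard for worst-case evidence (Cooper 1990; Dagum & Luby 1993). For two-layer noisy-OR networks, Quickscore is exponential in the number of positive findings (Heckerman 1989). Variational methods (Jaakkola & Jordan 1999) and mini-buckets (Dechter & Rish 2003) give bounds without a general guarantee of tightness. The closest earlier guarantee known to us is due to Moitra (2019). He samples posteriors of deterministic cause networks under a regularity condition on the evidence, when the number of parents is at least logarithmic in the node degree. Our criterion places no restriction on degrees. In noisy group testing, efficient decoders with sharp test counts are known for specially designed probe sets (Coja-Oghlan et al. 2024; Hintze et al. 2024), whereas here the probe set is given and arbitrary. Theorem 1 can be read as a typical-evidence analogue of the computational transition for the hard-core model (Weitz 2006; Sly 2010).

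Several ideas in the proofs come from earlier work. Growing a cluster by repeatedly repairing a violated check, with $r-1$ choices at each step, was used by Dumer, Kovalev, and Pryadko (2015) to bound error-correction thresholds. Conditions of the form "branching times Bhattacharyya coefficient equals one" are known as statistical thresholds for cycle codes (Decreusefond & Zémor 1997) and for planted matchings (Semerjian, Sicuro, & Zdeborová 2020; Ding et al. 2023). Lemma 10 uses the alternating paths familiar from the latter. Our explorations adapt cluster moves (Wolff 1989; Houdayer 2001) and the use of a second configuration in canonical path arguments (Jerrum & Sinclair 1989; McQuillan 2013). Combining a weak Poincaré inequality with annealing follows Huang et al. (2025). Turning a lattice gap into statistical closeness or separation goes back to Goldreich and Goldwasser (2000).

The results have limits. The exact constant is proved only for repeated probes, the constant in (3) is poor, and the case $(r-1)Z=1$ is open. The sampler is polynomial but is not claimed to be practical, and we do not show that the mini-bucket algorithms reach the threshold. We match the accuracy of MPE, but we need not find the MPE itself when its posterior probability is negligible. The lower bound concerns individual nodes in specially built networks, where a probe may visit any set of at most $r$ nodes. Finally, Theorem 2 relies on the separation (6), which can fail when link probabilities vary arbitrarily. Whether a criterion free of node degrees holds in that case remains open.
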